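\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\out}{\mathrm{out}}
\newcommand{\ti}{^{(i)}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sqw}{\operatorname{sq}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\newcommand{\coscos}{Cos$\to$Cos\xspace}
\newcommand{\sqcos}{Sq$\to$Cos\xspace}
\newcommand{\sqsq}{Sq$\to$Sq\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{One Reflection Suffices: A Short Proof That Idealized ReLU MLPs
Solve Modular Addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
ReLU MLPs built from cosine or square waves, with random phases satisfying
$\phi_{\out} = \phi_a + \phi_b$, almost surely solve modular addition at all
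large widths. The existing proof treats three constructions separately,
evaluating a double integral for each and summing the result over
frequencies. We give one argument for all three constructions and every
modulus. A neuron's mean activation and its weight to the correct class are
decreasing functions of the same angle. One reflection of the circle then
shows that no neuron favors a wrong class on average, so no expected logit
has to be evaluated.
\end{abstract}

\section{Introduction}

Networks trained to add modulo $p$ tend to develop periodic weights
\citep{nanda2023}. One way to understand such weights is to write down an
idealized version and prove that it works. \citet{gromov2023} did so for MLPs
with quadratic activations, using cosine weights in which each neuron's output
phase is the sum of its two input phases.

ReLU activations are less convenient, since they cannot be expanded by a
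finite trigonometric identity. \citet{zhong2023} used the sum-to-product
formula to factor the preactivations of ReLU networks on this task, and
\citet{yip2024} interpreted the resulting sum over neurons as a quadrature
rule for an explicit integral.

\citet{swaroop2026} observed square-wave input weights in trained ReLU MLPs,
and proved that three idealized constructions, \coscos, \sqcos, and \sqsq,
almost surely reach perfect accuracy as the width grows (Section~4.1 and
Appendix~A of that paper). That proof finds each neuron's expected
contribution to each logit in closed form. For \sqsq the answer is piecewise
quadratic, and summing it over frequencies takes two further lemmas and a case
analysis modulo $4$. We know of no other proof of the full theorem.
\citet[Proposition~3]{wang2026} treat \coscos with prescribed nonzero
frequencies modulo an odd prime; their statement covers neither square waves
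nor composite moduli.

\textbf{Contribution.} We prove Swaroop's theorem in under a page
(Appendices~\ref{apx:framework} and~\ref{apx:proof}). We keep its outer frame,
namely uniform angles and the law of large numbers, and replace the
calculations in between by an inequality. The inequality comes from classical
devices: the symmetrization that proves Chebyshev's inequality for similarly
ordered functions \citep{hardy1952}, carried out by a reflection as in
rearrangement theory \citep{baernstein1976}. Our observation is that these
devices apply once we condition on the sum of the two input angles. Separately
from the proof, we recover the margins and variances of the original analysis
and record two extensions.

\section{Idealized Model}
\label{sec:ideal}

Fix an integer $p \ge 2$. The network receives one-hot encodings of
$a, b \in \{0, \dots, p-1\}$ and should output the class
$c^* = (a + b) \bmod p$. It has $N$ hidden neurons and no biases, so the logit
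of class $c \in \{0, \dots, p-1\}$ is
\[
    L_c = \sum_{i=0}^{N-1} X_c\ti, \qquad
    X_c\ti = \relu\left(W_a\ti[a] + W_b\ti[b]\right) W_\out\ti[c].
\]
Draw phases $\phi_a\ti, \phi_b\ti$, for $i = 0, 1, 2, \dots$, independently
and uniformly from $[-\pi, \pi]$, and set
\begin{gather*}
    W_a\ti[j] = f\left(\frac{2\pi i j}{p} - \phi_a\ti\right), \qquad
    W_b\ti[j] = f\left(\frac{2\pi i j}{p} - \phi_b\ti\right), \\
    W_\out\ti[j] = g\left(\frac{2\pi i j}{p} - \phi_a\ti - \phi_b\ti\right).
\end{gather*}
The subscripts on $W$ and $\phi$ name the two input slots; the same weights
serve all inputs. With $\sqw = \sign \circ \cos$, the constructions \coscos,
\sqcos, and \sqsq take $(f, g)$ to be $(\cos, \cos)$, $(\sqw, \cos)$, and
$(\sqw, \sqw)$.

\subsection{Theoretical Analysis}
\label{sec:theory}

\begin{theorem}[\citealp{swaroop2026}]
\label{thm:main}
Fix any $p \ge 2$ and any of the three constructions. Almost surely, for all
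inputs $a, b$ and all classes $c \ne c^*$, the ratio $(L_{c^*} - L_c)/N$
converges to a positive constant. In particular, almost surely the network
classifies all $p^2$ inputs correctly for all sufficiently large $N$.
\end{theorem}

The idea is as follows. A neuron's weight to the correct class is $g(T)$ for a
uniform angle $T$, and its weight to another class is a shift $g(T + \Delta)$.
Let $h(T)$ be its mean activation given $T$. Both $h$ and $g$ are even, so
reflecting $T$ to $-T - \Delta$ gives
\[
    \E\left[X_{c^*}\ti - X_c\ti\right]
    = \tfrac12\, \E\left[\bigl(h(T) - h(T + \Delta)\bigr)
                         \bigl(g(T) - g(T + \Delta)\bigr)\right].
\]
Both functions also decrease with distance from $0$, so the two factors never
have opposite signs (full proof in Appendix~\ref{apx:theory}).

The proof does not need the values of the limits. They can be read off from
the same function $h$, as we show in Appendix~\ref{apx:constants}.

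\begin{proposition}
\label{prop:constants}
The single-neuron moments and the almost sure limits of the normalized logits
are as listed in Table~\ref{tab:constants}.
\end{proposition}

\begin{table}[h]
\centering
\caption{Exact constants. Here $q = p/\gcd(c - c^*, p)$ and
$\chi(q) = \sin(\pi q/2) \in \{0, \pm 1\}$.}
\label{tab:constants}
\medskip
\begin{tabular}{lccc}
\toprule
Construction & $\E[X_{c^*}\ti] = \lim L_{c^*}/N$
             & $\lim L_c/N$ for $c \ne c^*$ & $\Var(X_{c^*}\ti)$ \\
\midrule
\coscos & $4/(3\pi^2)$ & $0$              & $1/4 - 16/(9\pi^4)$ \\
\sqcos  & $2/\pi^2$    & $0$              & $1/2 - 4/\pi^4$ \\
\sqsq   & $1/4$        & $\chi(q)/(4q^3)$ & $15/16$ \\
\bottomrule
\end{tabular}
\end{table}

These values agree with the calculations of \citet{swaroop2026}. The smallest
$q \ge 2$ with $\chi(q) > 0$ is $5$, so the limiting \sqsq margin is at least
$\frac14 - \frac1{500}$. This implies the bound $\frac{7}{32}$ stated there.

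\section{Ablations}
\label{sec:ablations}

We now vary two parts of the construction to see which of them the argument
needs. The proofs are in Appendix~\ref{apx:ablations}.

\subsection{Activation function dependence}
\label{sec:activation}

Theorem~\ref{thm:main} remains true when ReLU is replaced by any continuous
activation $\sigma$ whose even part
$\sigma_e(x) = \frac12(\sigma(x) + \sigma(-x))$ is strictly increasing on
$[0, 2]$. This includes the quadratic, GELU, and SiLU activations. The role of
the even part was noted by \citet{yip2024} for ReLU, and by \citet{he2026} in
experiments that change the activation of a trained network.

\subsection{Frequencies}
\label{sec:frequencies}

Give neuron $i$ a prescribed integer frequency $\nu_i$ in place of $i$.
Suppose there is a $\delta > 0$ such that, for all large $N$ and every
$s \in \{1, \dots, p-1\}$, at least $\delta N$ indices $i < N$ satisfy
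$p \nmid \nu_i s$. Then each of the three ReLU constructions almost surely has
perfect accuracy for all large $N$. Nonzero frequencies modulo a prime satisfy
this condition with $\delta = 1$, which recovers the result of
\citet{wang2026}.

\section{Discussion}

The earlier proof determines how large each wrong logit is, and shows that the
contributions of different frequencies to it nearly cancel. Square output
weights make this delicate, because the cancellation is inexact and depends on
the divisors of $p$. We only compare a wrong logit with the correct one, a
neuron at a time. Every expected difference is nonnegative, so no cancellation
is needed. This removes the three double integrals, the bound on cosine sums,
and both summation lemmas. The only step that distinguishes the constructions
is the evaluation of $h$, which takes one line for each input wave.

\textbf{Limitations.} Theorem~\ref{thm:main} and the constants in
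Table~\ref{tab:constants} are due to \citet{swaroop2026}; what we add is the
shorter route and the extensions in Section~\ref{sec:ablations}. All of our
statements assume independent uniform input phases and an exact phase-sum
relation. They do not address that paper's empirical findings on trained or
extracted networks.

\section{Conclusion}

The three idealized constructions succeed for a common reason. Given the sum
of its input angles, a neuron is more active on average when its weight to the
correct class is larger. A reflection turns this into an expected advantage
for the correct class, and the law of large numbers turns that advantage into
perfect accuracy.

\newpage
\appendix

\section{Theoretical Proofs}
\label{apx:theory}

\subsection{Framework and Definitions}
\label{apx:framework}

\textbf{Setup.} Angles are taken modulo $2\pi$ and represented in
$[-\pi, \pi]$, so $|t|$ is the distance from $t$ to $0$ on the circle. Fix
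$a, b, c$ and put $\theta = 2\pi(c - c^*)/p$. For neuron $i$, the angles
\[
    A = \frac{2\pi i a}{p} - \phi_a\ti, \qquad
    T = \frac{2\pi i (a + b)}{p} - \phi_a\ti - \phi_b\ti
\]
are independent and uniform, since $T$ is uniform given $\phi_a\ti$. In these
variables,
\[
    X_c\ti = \relu\bigl(f(A) + f(T - A)\bigr)\, g(T + i\theta).
\]
Averaging over $A$ first gives
\begin{equation}
    \E[X_c\ti] = \E\left[h(T)\, g(T + i\theta)\right], \quad\text{where }
    h(t) = \E\left[\relu\bigl(f(A) + f(t - A)\bigr)\right].
    \label{eq:mean}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{apx:proof}

\textbf{Mean activation.} If $f = \cos$, the preactivation is
$2\cos(t/2)\cos(A - t/2)$ with $\cos(t/2) \ge 0$, so
$h(t) = \frac{2}{\pi}\cos(t/2)$. If $f = \sqw$, the activation is almost
surely twice the indicator that $A$ lies in both of the half-circles centered
at $0$ and $t$. Their overlap has length $\pi - |t|$, so
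$h(t) = 1 - |t|/\pi$. In either case $h$ is a strictly decreasing function of
$|t|$. Also, $g$ is a nonincreasing function of $|t|$.

\textbf{Reflection.} By~\eqref{eq:mean},
$\E[X_{c^*}\ti - X_c\ti] = D(i\theta)$, where
\[
    D(\Delta) = \E\left[h(T)\bigl(g(T) - g(T + \Delta)\bigr)\right].
\]
Clearly $D(0) = 0$, and we claim that $D(\Delta) > 0$ for every other angle.
The map $T \mapsto -T - \Delta$ preserves the uniform distribution and
exchanges $|T|$ with $|T + \Delta|$. Applying it to the definition of $D$ and
adding the two expressions gives
\[
    2D(\Delta) = \E\left[\bigl(h(T) - h(T + \Delta)\bigr)
                         \bigl(g(T) - g(T + \Delta)\bigr)\right].
\]
If $g(T) = g(T + \Delta)$, the product is zero. Otherwise, the angle with the
larger value of $g$ is strictly closer to $0$, so it has a strictly larger
value of $h$, and the product is positive. For $\Delta \ne 0$ this second case
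has positive probability, because $g$ and $g(\,\cdot + \Delta)$ are positive
on different half-circles. The claim follows.

\textbf{Correctness.} Let $c \ne c^*$, so that $\theta \ne 0$. Split
$L_{c^*} - L_c$ into blocks of $p$ consecutive neurons and a bounded
remainder. The block sums are independent, identically distributed, and
bounded. By the strong law of large numbers, almost surely
\[
    \frac{L_{c^*} - L_c}{N} \longrightarrow
    \frac1p \sum_{i=0}^{p-1} D(i\theta) \ge \frac{D(\theta)}{p} > 0.
\]
There are finitely many triples $(a, b, c)$, so almost surely this holds for
all of them at once. \qed

\subsection{Proof of Proposition~\ref{prop:constants}}
\label{apx:constants}

\textbf{Expected value.} Put $F(\Delta) = \E[h(T)\, g(T + \Delta)]$. Then
$\E[X_{c^*}\ti] = F(0) = \frac1\pi \int_0^\pi h(t) g(t)\,dt$. For the three
constructions, this is
\[
    \frac{2}{\pi^2} \int_0^\pi \cos\frac t2 \cos t\,dt = \frac{4}{3\pi^2},
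    \qquad
    \frac1\pi \int_0^\pi \Bigl(1 - \frac t\pi\Bigr) \cos t\,dt
        = \frac{2}{\pi^2},
    \qquad
    \frac38 - \frac18 = \frac14.
\]

\textbf{Limiting logits.} The block argument above gives
$L_c/N \to \frac1p \sum_{i=0}^{p-1} F(i\theta)$ almost surely, which is $F(0)$
for $c = c^*$. Let $c \ne c^*$. The angle $\theta$ has order $q \ge 2$, so
$\frac1p \sum_{i=0}^{p-1} \cos(ki\theta)$ is $1$ if $q \mid k$ and $0$
otherwise. Since $h$ is even,
\[
    \E\left[h(T) \cos(kT + k\Delta)\right]
    = \E\left[h(T) \cos(kT)\right] \cos(k\Delta).
\]
For $g = \cos$, this says $F(\Delta) = F(0)\cos\Delta$, and the limit is $0$.
For \sqsq, we have $\E[h(T)\cos(kT)] = 2/(\pi k)^2$ for odd $k$. The Fourier
series $\sqw(t) = \frac4\pi \sum_{k \ge 1} \chi(k) \cos(kt)/k$ converges in
$L^2$, so
\[
    F(\Delta) = \frac{8}{\pi^3} \sum_{k \ge 1}
                \frac{\chi(k)}{k^3} \cos(k\Delta).
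\]
Averaging over $\Delta = i\theta$ keeps the terms $k = qm$. As
$\chi(qm) = \chi(q)\chi(m)$, the limit is
$\chi(q) F(0)/q^3 = \chi(q)/(4q^3)$.

\textbf{Variance.} Let $B = T - A$, so that $A$ and $B$ are independent and
uniform. Write $Z = f(A) + f(B)$ and $G = g(A + B + i\theta)^2$. Adding $\pi$
to both $A$ and $B$ negates $Z$ and fixes $G$, so
$\E[(X_c\ti)^2] = \E[\relu(Z)^2 G] = \frac12 \E[Z^2 G]$. Adding $\pi$ to $A$
alone shows that $\E[f(A) f(B) G] = 0$. Each of $A$ and $B$ is independent of
$A + B$, and therefore
\[
    \E\left[(X_c\ti)^2\right] = \E\left[f(A)^2\right] \E\left[g(T)^2\right].
\]
This equals $\frac14$, $\frac12$, and $1$ for the three constructions, for
every class $c$. Subtracting $F(0)^2$ gives the last column of
Table~\ref{tab:constants}. \qed

\section{Proofs for the Ablations}
\label{apx:ablations}

\textbf{Activations.} Define $h$ as in~\eqref{eq:mean} with $\sigma$ in place
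of ReLU. Adding $\pi$ to $A$ negates both $f(A)$ and $f(t - A)$, so
$h(t) = \E[\sigma_e(|f(A) + f(t - A)|)]$. Hence
\[
    h(t) =
    \begin{cases}
        \E\left[\sigma_e\bigl(2\cos(t/2)\,\lvert\cos A\rvert\bigr)\right]
            & \text{if } f = \cos, \\[2pt]
        \sigma_e(0) + \bigl(\sigma_e(2) - \sigma_e(0)\bigr)(1 - |t|/\pi)
            & \text{if } f = \sqw.
    \end{cases}
\]
Both expressions strictly decrease in $|t|$ when $\sigma_e$ strictly increases
on $[0, 2]$. The activation is bounded on $[-2, 2]$, so the rest of
Appendix~\ref{apx:proof} applies unchanged. The even parts of the quadratic,
GELU, and SiLU activations are $x^2$, $x(\Phi(x) - \frac12)$, and
$\frac x2 \tanh\frac x2$, where $\Phi$ is the standard normal distribution
function. All three strictly increase on $[0, \infty)$. \qed

\textbf{Frequencies.} Let $d = \min_{0 < s < p} D(2\pi s/p)$, which is
positive by the reflection step. For $c \ne c^*$ and large $N$, the hypothesis
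of Section~\ref{sec:frequencies} gives
\[
    \E[L_{c^*} - L_c] = \sum_{i=0}^{N-1} D(\nu_i \theta) \ge \delta d N.
\]
By the inequality of \citet{hoeffding1963}, a sum $S$ of $N$ independent
random variables with values in $[-4, 4]$ satisfies
$\Pr(S \le \E[S] - u) \le \exp(-u^2/(32N))$ for $u > 0$. Apply this to
$S = L_{c^*} - L_c$ and take a union bound over $(a, b, c)$. The probability
that some wrong logit ties or exceeds the correct one is at most
$p^3 \exp(-\delta^2 d^2 N/32)$. This is summable in $N$, so the
Borel--Cantelli lemma completes the proof. \qed

\end{document}
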